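# The Computational Price of Adapting to an Unknown Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much training is needed to learn under a distribution drift of unknown magnitude. Mazzetto and Upfal showed that not knowing the drift costs almost nothing in accuracy. We prove that it has an unavoidable cost in computation, for every learner that accesses a class of VC dimension $\nu$ through weighted empirical risk minimization (ERM).

Let $n=T/\nu$, and require an error within a factor $K$ of the optimal bound for known drift. Maintaining this guarantee for $T$ steps takes $\Theta(T\log n/K^2)$ updates of training examples, even if any earlier training run can be resumed for free. With known drift, $O(T/K^2)$ updates suffice. For a single prediction, the optimal number of ERM calls is $\Theta\big(\frac{\log n}{K^2}+\log\frac{\log n}{\log K}\big)$. It becomes $\Theta\big(\frac{\log n}{\log K}\big)$, which can be exponentially larger, if the learner never trains on flipped labels. These results hold for $K$ between a constant and $n^{1/4}$, and $\nu$ at least logarithmic in $T$.

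## 1 Introduction

In learning under distribution drift, independent examples come from a distribution that changes over time, and the learner is evaluated on the current distribution (Bartlett, 1992; Barve and Long, 1997; Mohri and Muñoz Medina, 2012). When the magnitude of the drift is known, the learner computes the window of recent examples that best balances statistical error against drift error. It then solves one ERM problem on that window.

Hanneke and Yang (2019) asked whether the same accuracy is possible without this knowledge. Mazzetto and Upfal (2023) showed that it is, and that their bound is essentially minimax optimal. Their algorithm compares windows of doubling length, and each comparison is an ERM problem in which some labels are flipped. One training run is therefore replaced by about $\log T$ runs.

Since the accuracy is already near-optimal, it is natural to try to reduce this computation. Baby et al. (2025) give a method that solves a single optimization problem and loses a polylogarithmic factor in accuracy, but its objective is not a weighted empirical risk. We know of no published lower bound on the training that this guarantee requires.

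We give matching upper and lower bounds. On a stream, adaptation multiplies the worst-case amount of training by at least a logarithmic factor. Neither incremental training nor a weaker accuracy target removes this factor. For a single prediction, the logarithmic number of calls of Mazzetto and Upfal is optimal at their accuracy. However, giving up a factor $\sqrt{\log n}$ in accuracy reduces that number to $\Theta(\log\log n)$. This saving is possible only by training on deliberately mislabeled data.

## 2 Preliminary

Let $Z_t=(X_t,Y_t)\sim P_t$, for $t\le T$, be independent examples in $\mathcal X\times\{\pm1\}$. Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension at most $\nu$, under the usual measurability conventions. Write $L_h(x,y)=\mathbf 1\{h(x)\ne y\}$, $\mathcal F=\{L_h:h\in\mathcal H\}$ and $n=T/\nu$. For a signed measure $Q$, let $\|Q\|_{\mathcal F}=\sup_h|Q(L_h)|$. A norm without a subscript is Euclidean.

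### 2.1 Statistical and Drift Error

Define
$$\Delta_t(r)=\max_{0\le s<r}\|P_t-P_{t-s}\|_{\mathcal F},\qquad \Phi_t=\min_{r\le t}\left[\sqrt{\nu/r}+\Delta_t(r)\right].$$
A learner is **$K$-competitive at time $t$** if, for every such class and every sequence of distributions, its output $\hat h$ after seeing $Z_1,\dots,Z_t$ satisfies
$$P_t(L_{\hat h})-\inf_{h\in\mathcal H}P_t(L_h)\le K\Phi_t$$
with probability at least $2/3$. When $\nu\ge\log\log T$, Theorem 7 of Mazzetto and Upfal (2023) gives an $O(1)$-competitive learner. Their Theorem 8 shows that $\Phi_t$ is the minimax rate even for known drift.

We use the standard weighted form of uniform convergence. There is an absolute constant $C_0$ such that, for each fixed $a\in\mathbb R^T$, with probability at least $1-e^{-\nu}$,
$$\sup_{h\in\mathcal H}\Big|\sum_t a_t\big(L_h(Z_t)-P_t(L_h)\big)\Big|\le C_0\sqrt\nu\,\|a\|.\tag{1}$$
The expectation is bounded by symmetrization and chaining, with covering numbers taken under the weights $a_t^2/\|a\|^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). McDiarmid's inequality gives the tail.

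### 2.2 Quantifying the Computation

**Assumption 1 (Oracle Access).** The learner accesses $\mathcal H$ only through *calls*. A call is a finitely supported $w:\mathcal X\to\mathbb R$. Its answer is some $h\in\mathcal H$ that maximizes the *score* $\langle w,h\rangle=\sum_xw(x)h(x)$. Ties are broken arbitrarily.

The learner knows $\mathcal X,\nu,T$ and $K$, and receives a complete description of each answer. It may be randomized, use unlimited computation between calls, and output a classifier outside $\mathcal H$.

Minimizing $\sum_ta_tL_h(Z_t)$ is the call $w=\sum_ta_tY_t\mathbf 1_{X_t}$, where a negative $a_t$ amounts to flipping a label. A call is **plain** if it has this form with all $a_t\ge0$.

The **cost** of a call $w$ is the least number of points at which it differs from some $w'$, where $w'$ is zero or a positive multiple of any earlier call. Training from scratch on $s$ examples costs at most $s$. Inserting, deleting or reweighting one example in an earlier run costs at most 1. Copying a run and discounting all of its weights are free. Budgets on cost or on the number of calls must hold on every execution.

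## 3 Main Result

Throughout, $C$ is a sufficiently large absolute constant, and we assume
$$C\le K\le n^{1/4},\qquad \nu\ge C\log\log T.$$
All implicit constants are absolute.

**Theorem 1.** *Let $\nu\ge C\log T$. The least total cost of a learner that is $K$-competitive at each time $t\le T$ is*
$$\Theta\left(\frac{T\log n}{K^2}\right).$$
*A learner that is told the discrepancies $\|P_s-P_t\|_{\mathcal F}$ needs only cost $O(T/K^2)$. Both upper bounds use plain calls trained from scratch.*

**Theorem 2.** *The least number of calls of a learner that is $K$-competitive at time $T$ is*
$$\Theta\left(\frac{\log n}{K^2}+\log\frac{\log n}{\log K}\right).$$

**Theorem 3.** *If all calls must be plain, the least number of calls in Theorem 2 becomes $\Theta(\log n/\log K)$. The same holds if the calls are arbitrary but must be chosen before any answer is received.*

The following table shows three cases of Theorems 2 and 3.

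| Ratio $K$ | Unrestricted calls | Plain calls, or one parallel round |
|---|---|---|
| large constant | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $\sqrt{\log n}$ | $\Theta(\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| $n^{\epsilon}$ | $\Theta(\log(1/\epsilon))$ | $\Theta(1/\epsilon)$ |

In particular, a bounded number of calls forces a loss in accuracy that is polynomial in $n$.

Counting calls does not by itself show that adaptation takes more training, because the sizes of doubling windows sum to $O(T)$. Theorem 1 shows that on a stream it does.

## 4 Algorithm

This section proves the upper bounds. Proofs of all propositions are in Appendix A.

Fix a time $t\ge\nu$, since $\Phi_t>1$ at earlier times. Let $r_i=4^i\nu$, and call $i\ge0$ a *scale* if $r_i\le t$. Let $\mathbb P_i$ be the empirical distribution of the last $r_i$ examples, and set $G_i=2^i(\mathbb P_i-\mathbb P_{i-1})$ for $i\geq 1$. Let $i^*$ be the largest scale with $\Delta_t(r_i)\le2^{-i}$. Considering the cases $r<r_{i^*+1}$ and $r\ge r_{i^*+1}$ in the definition of $\Phi_t$ gives
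$$2^{-i^*}\le2\Phi_t.\tag{2}$$

**Proposition 4.** *Let $C_1=2C_0+4$. For fixed $i\le i^*$, $S\subseteq\{1,\dots,i^*\}$ and signs $\sigma_j$, each of the following fails with probability at most $e^{-\nu}$:*
$$\|P_t-\mathbb P_i\|_{\mathcal F}\le C_12^{-i},\qquad\Big\|\sum_{j\in S}\sigma_jG_j\Big\|_{\mathcal F}\le C_1\sqrt{|S|}.$$

For each $t$ we use $O(\log^2n)$ inequalities of this kind or of the form (1). They all hold with probability at least $0.99$, and we assume below that they do.

**Proposition 5.** *Let $q\ge0$ and $\lambda\ge 0$. If a scale $j\ge i^*-q$ satisfies $\|G_i\|_{\mathcal F}\le\lambda$ for all $1\le i\le j$, then*
$$\|P_t-\mathbb P_j\|_{\mathcal F}\le2(C_12^q+\lambda)\Phi_t.$$
*The same holds with any subfamily of $\mathcal F$ in both norms.*

Set $q=\lfloor\log_2(K/C_2)\rfloor$. The constant $C_2$ is chosen so that every bound $O(2^q\Phi_t)$ below is at most $K\Phi_t$. Then $2^q=\Theta(K)$ and $q=\Theta(\log K)$. If $i^*\le q$, then $K\Phi_t\ge1$ by (2) and any output suffices. We therefore assume $i^*>q$.

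**Selecting from a list.** Choosing among hypotheses already returned requires no calls. Take the largest scale $j$ such that $|G_i(L_h)|\le C_1$ for all $1\le i\le j$ and all $h$ in the list. Output the member of the list that minimizes $\mathbb P_j(L_h)$. Proposition 4 gives $j\ge i^*$. By Proposition 5, the output has risk within $O(\Phi_t)$ of the best member.

*Proof of the upper bound in Theorem 3.* Run ERM on the windows $r_0,r_q,r_{2q},\dots$ and select from the answers. These are $O(\log n/\log K)$ plain calls, chosen in advance. One window has its scale in $(i^*-q,i^*]$, and its minimizer has excess risk $O(2^q\Phi_T)$. ∎

*Proof of the upper bounds in Theorem 1.* For every $i\ge q$, at each time divisible by $r_i$, run ERM on the last $r_{i-q}$ examples. Each scale costs at most $T4^{-q}$. At time $t$, select from all answers so far. The latest answer of scale $i^*-1$ was trained on $r_{i^*-1-q}$ of the last $r_{i^*}$ examples. By (1) and (2), its excess risk is $O(2^q\Phi_t)$.

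Now suppose the discrepancies are known. Cut time greedily into segments, extending the current one as long as its diameter in $\|\cdot\|_{\mathcal F}$ is at most $2\sqrt{\nu/\text{length}}$. When a segment reaches length $r_i$ with $i\ge q$, run ERM on its last $r_{i-q}$ examples. The total cost is $O(T4^{-q})$.

The last $r_{i^*}$ steps have diameter at most $2\cdot2^{-i^*}$. A segment that starts among them therefore lasts until $t$, so they meet at most two segments. One of these, truncated at $t$, has length at least $r_{i^*-1}$. All its distributions are then within $5\cdot2^{-i^*}$ of $P_t$. Its answer of scale $i^*-1$ has excess risk $O(2^q\Phi_t)$, and we select as before. ∎

**Testing many scales at once.** The weight vectors of the $G_i$ are orthogonal. A signed sum of $4^q$ of them thus has statistical error only $O(2^q)$, and random signs make it unlikely that a large term is canceled.

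Let $t=T$ and $m=\lfloor\log_4n\rfloor$. For $1\le b\le\bar b=\lfloor m/q\rfloor$, *stage* $b$ consists of the scales $(b-1)q+1,\dots,bq$. Divide the stages into consecutive *batches* of $z=\min\{\bar b,\lfloor4^q/q\rfloor\}$ stages, the last possibly shorter.

The procedure Test$(b)$ takes the set $S$ of scales from the start of the batch of $b$ through stage $b$. It computes $\|\sum_{i\in S}\sigma_iG_i\|_{\mathcal F}$ for five fresh uniformly random sign vectors, using two calls for each. It *fires* if one of the values exceeds $C_12^q$.

> **Algorithm 1: Window Selection with Few Calls**
>
> 1. Test the last stage of each batch, in order. Let $U$ be the first that fires. If none fires, set $U=\bar b+1$ and go to step 3.
> 2. Set $s=1$ and repeat $\lceil40(4\log_2z+1)\rceil$ times:
>    - If $U-s$ is in the batch of $U$ and Test$(U-s)$ fires, set $U\gets U-s$ and $s\gets2s$.
>    - Otherwise set $s\gets\max\{1,s/2\}$.
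> 3. Let $j=q(U-1)$ and return an ERM on the last $r_j$ examples.

**Proposition 6.** *For every sample, with probability at least $0.9$, Algorithm 1 ends with $\|G_i\|_{\mathcal F}\le C_12^q$ for all $1\le i\le j$.*

*Proof of the upper bound in Theorem 2.* Draw the signs in advance for each of the $O(m^2)$ pairs consisting of a step of the algorithm and a stage. By Proposition 4, no test with $bq\le i^*$ fires. Hence $Uq>i^*$ and $j>i^*-q$. Propositions 5 and 6 give $\|P_T-\mathbb P_j\|_{\mathcal F}=O(2^q\Phi_T)$, and the excess risk is at most twice this norm. The number of calls is $O(\bar b/z+\log(z+1))$, which is the stated bound. ∎

## 5 Hiding a Classifier from the Oracle

All our lower bounds plant one good classifier among many random ones. Unless a call concentrates on the right examples, some random classifier fits it better by chance, and the oracle returns that one.

Let $p=\lfloor\nu/10\rfloor$, so that $\nu\le11p$. Let $\mathcal X=\{1,\dots,M\}$, with $M$ sufficiently large in terms of $T$. The class $\mathcal H$ is an indexed family of $2^{8p}$ *background* functions and at most $2^p$ *special* functions. All of them are independent and uniformly random. Since $|\mathcal H|\le2^\nu$, the VC dimension is at most $\nu$. The oracle breaks ties by a fixed order of the indices, with the background first.

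A *scenario* assigns to each time $t$ a special function $g_{j(t)}$ and a bias $\mu_t\in[-1,1]$. Under $P_t$, the point $X$ is uniform and
$$\mathbb E[Y\mid X]=\mu_t\,g_{j(t)}(X).$$
Each scenario has an interval of some length $r$, ending at an evaluation time $t^*$, on which $j(t)$ and $\mu_t$ are constant and $\mu_t\ge4K\sqrt{\nu/r}$. We call $g^*=g_{j(t^*)}$ the *target*. The scenario is drawn at random, independently of the functions.

We condition throughout on the points $X_t$ being distinct, an event whose probability tends to 1 as $M\to\infty$. Two facts follow.

- The labels are independent uniform signs, so the sample is independent of the scenario.
- Given the scenario and the sample, all function values are independent. They have mean zero, except that $g_{j(t)}(X_t)$ has mean $\mu_tY_t$.

We write $\bar g$ for this conditional mean vector of a special function $g$.

**Proposition 7.** *If the learner is $K$-competitive at every possible evaluation time, the oracle returns the target with probability at least $0.6$.*

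A learner may give very large weights to a few points, so we separate these from the rest. For a call $w$, let $\tau$ be the $p$-th largest value of $|w(x)|$. Let $v$ be $w$ clipped to $[-\tau,\tau]$, and define
$$u=w-v,\qquad\theta(w)=\|u\|_1+\tfrac12\sqrt p\,\|v\|.$$

**Proposition 8.** *Suppose the learner makes at most $e^{p/64}$ calls. With probability at least $0.99$, whenever a call $w$ is answered by a special function $g$, we have $\langle w,g\rangle>\theta(w)$.*

We say that $w$ **exposes** $g$ if
$$\langle v,\bar g\rangle>\tfrac14\sqrt p\,\|v\|.\tag{3}$$
For a fixed call, Hoeffding's inequality gives
$$\Pr\left(|\langle v,g-\bar g\rangle|>\tfrac14\sqrt p\,\|v\|\right)\le2e^{-p/32}.\tag{4}$$
Outside this event, a function that is not exposed has score at most $\theta(w)$.

**Corollary 9.** *Suppose the target is the only special function. Let a learner as in Proposition 7 make $k\le e^{p/64}$ calls. Run it on the same sample with only the background functions. The calls of this "background run" are independent of the scenario, and with probability at least $1/2$ one of them exposes the target.*

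*Proof.* These calls depend only on the sample, the learner's coins and the background. The true run agrees with the background run until the target is first returned. By Propositions 7 and 8 and by (4), the probability of exposure is at least $0.6-0.01-2ke^{-p/32}\ge1/2$. ∎

In the next two sections we use the biases $\beta_i=4K2^{-i}=4K\sqrt{\nu/r_i}$ and the scales
$$\mathcal J=\{i:r_i\le T,\ \beta_i\le1/68\}.$$
Our assumption on $K$ gives $|\mathcal J|\ge\frac15\log_2n$.

## 6 Lower Bound for a Stream

For each $i\in\mathcal J$, cut time into $\lfloor T/r_i\rfloor$ disjoint intervals of length $r_i$. Draw $i$ uniformly from $\mathcal J$, and then draw one of its intervals $I$ uniformly. The target has bias $\beta_i$ on $I$ and zero elsewhere. The evaluation time is the end of $I$.

By Corollary 9, the learner must expose a constant fraction of these intervals. The difficulty is that one update can newly expose a long interval, for example by deleting a heavy point. We therefore use a potential that records progress separately at each magnitude of weight.

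Identify $I$ with the set $\{X_t:t\in I\}$, and let $\kappa_I=p/(68\beta_i)^2\ge p$. For $a\in\mathbb Z$, define the *layer* $\Lambda_a=\{x:2^a\le|w(x)|<2^{a+1}\}$. Set
$$\phi_I(w)=\sum_{a:\Lambda_a\ne\emptyset}\min\left\{\frac{(|\Lambda_a\cap I|-\kappa_I)_+^2}{|\Lambda_a|},\ \kappa_I\right\}.$$

**Proposition 10.**

*(a) If $w$ exposes the target of scenario $I$, then $\phi_I(w)\ge\kappa_I$.*

*(b) If $w$ and $w'$ differ at one point, then $\sum_I|\phi_I(w)-\phi_I(w')|\le12$, where the sum is over the intervals of all scales in $\mathcal J$.*

The constant in (b) does not depend on the number of scales. This is what prevents the learner from sharing work between them.

*Proof of the lower bound in Theorem 1.* Let $W$ be the cost budget. We may assume $W\le T\log_2n$. After repeated calls are discarded, there are at most $W+1\le e^{p/64}$ calls, so Corollary 9 applies.

Join each call of the background run to the earlier call, or zero, that determines its cost. This gives a tree rooted at zero. Exposure is invariant under positive scaling, so we can rescale the calls from the root down until all multipliers are 1. Subdivide the tree into at most $W$ edges, each of which changes one weight.

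If some call exposes $I$, then $\phi_I$ rises from $0$ to at least $\kappa_I$ along a path in this tree. Proposition 10(b) therefore gives
$$\sum_{I\text{ exposed}}\kappa_I\le12W.$$
An interval of scale $i$ is drawn with probability at most $2r_i/(|\mathcal J|T)$, and $r_i\le11(272K)^2\kappa_I$. The calls are independent of the scenario, so
$$\frac12\le\Pr(I\text{ is exposed})=O\left(\frac{K^2W}{T\log n}\right).\qquad∎$$

## 7 Lower Bounds for a Single Prediction

In this section $t^*=T$. Let $k$ be the number of calls. We may assume $k\le\log_2n\le e^{p/64}$.

### 7.1 The Number of Scales Exposed by One Call

*Proof of the first term in Theorem 2.* Draw $i$ uniformly from $\mathcal J$. Give the target bias $\beta_i$ on the last $r_i$ steps and zero before. Then $\bar g^*=4K\sqrt\nu\,f_i$, where
$$f_i=r_i^{-1/2}\sum_{t>T-r_i}Y_t\mathbf 1_{X_t}.$$
The Gram matrix $\langle f_i,f_j\rangle=2^{-|i-j|}$ has row sums at most 3, so $\sum_i\langle v,f_i\rangle^2\le3\|v\|^2$. By (3), exposure at scale $i$ requires $\langle v,f_i\rangle^2>\|v\|^2/(11\cdot256K^2)$. Each call thus exposes $O(K^2)$ scales. Corollary 9 gives $k=\Omega(\log n/K^2)$, and in particular $k\ge1$. ∎

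*Proof of the lower bound in Theorem 3 for plain calls.* Use the same scenario, but with bias $-1$ before the last $r_i$ steps. For a plain call, $v$ is supported on the sample and $v(X_t)Y_t\ge0$. Let $S_i=\sum_{t>T-r_i}|v(X_t)|$. Then
$$\langle v,\bar g^*\rangle=\beta_iS_i-(\|v\|_1-S_i).$$
Exposure at scale $i$ therefore forces $\|v\|_1\le2S_i\le2\sqrt{r_i}\,\|v\|$. If the same call also exposes a scale $j>i$, then
$$\tfrac14\sqrt p\,\|v\|<\beta_j\|v\|_1\le8K2^{i-j}\sqrt\nu\,\|v\|,$$
so $2^{j-i}<107K$. Each call exposes $O(\log K)$ scales, and Corollary 9 gives $k=\Omega(\log n/\log K)$. ∎

### 7.2 The Search Cannot Be Avoided

For large $K$, one call can expose every scale. We now add *decoys*, which are classifiers that were accurate in the past and outscore the target. Their strengths are graded so that each answer reveals little about the target's window.

Let $A=\lceil4K\rceil$. Let $d\ge0$ be the largest integer such that $D=32^d$ satisfies $A^{8D}\le n$. If there is no such $d$, then $\log n/\log K=O(1)$, and $k\ge1$ already proves both remaining bounds. Define
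$$A_\ell=A^{3^\ell},\qquad R_j=\nu A^{4(D+j)}\quad(0\le j\le D).$$
For $1\le j\le D$, let $I_j$ be the set of times in $(T-R_j,\,T-R_{j-1}]$.

View $1,\dots,D$ as the leaves, from left to right, of a complete 32-ary tree of depth $d$. Draw a leaf $J$ uniformly. The scenario is as follows.

- The target $g_J$ has *level* $0$. It has bias $A\sqrt{\nu/R_J}$ on the last $R_J$ steps.
- Each $j>J$ carries a decoy $g_j$. Its level $\ell\geq 1$ is the height of the lowest common ancestor of $j$ and $J$. It has bias $A_\ell\sqrt{\nu/R_j}$ on $I_j$.
- All earlier times have bias zero.

Since $3^d\le D$, every bias is at most $A^{-D}$. The oracle prefers larger indices among special functions, so ties go to the higher level.

For $0\le\ell\le d$, let $\mathcal G_\ell$ be the σ-field generated by the sample, the coins, the background, the ancestor of $J$ at height $\ell$, and the special functions of level greater than $\ell$. Let $\mathcal G_{-1}$ contain everything. These σ-fields grow as $\ell$ decreases.

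The indices and laws of the functions of level greater than $\ell$ depend on $J$ only through its ancestor at height $\ell$. Hence, given $\mathcal G_\ell$, the leaf $J$ is uniform below that ancestor.

Let $E(w,\ell)$ be the event that some function of level $\ell$ scores strictly more than $\theta(w)$ and strictly more than every special function of higher level.

**Proposition 11.** *If $0\le\ell\le\ell'\le d$ and $w$ is $\mathcal G_{\ell'}$-measurable, then $E(w,\ell)\in\mathcal G_{\ell-1}$ and*
$$\Pr\big(E(w,\ell)\mid\mathcal G_{\ell'}\big)\le4\cdot32^{\ell-\ell'}.$$

*Proof of the second term in Theorem 2.* Let $w_{j,\ell}$ be the $j$-th call when the learner is run with only the background and the functions of level greater than $\ell$. Set it to zero if there is no such call. It is $\mathcal G_\ell$-measurable.

Suppose the target is returned and the event of Proposition 8 holds. Let $j_1<\dots<j_c$ be the calls answered by a special function of lower level than all earlier special answers. Denote their levels by $\ell_1>\dots>\ell_c=0$, and put $\ell_0=d+1$.

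Before call $j_a$, every answer is a background function or has level at least $\ell_{a-1}$. That call therefore equals $w_{j_a,\ell_{a-1}-1}$, and the event $E(w_{j_a,\ell_{a-1}-1},\ell_a)$ occurs.

For fixed sequences $(j_a)$ and $(\ell_a)$, successive conditioning and Proposition 11 bound the probability of all these events by
$$\prod_{a=1}^c4\cdot32^{\ell_a-\ell_{a-1}+1}=4^c\,32^{c-d-1}.$$
There are at most $2^{k+d}$ pairs of sequences, and $c\le k$. If $k\le d/2$, the total probability is at most
$$2^{3d/2}\cdot2^d\cdot32^{-d/2-1}=1/32.$$
The target would then be returned with probability at most $0.01+1/32$, contradicting Proposition 7. Thus $k>d/2$. Together with $k\ge1$, this gives $k=\Omega\big(\log\frac{\log n}{\log K}\big)$. ∎

*Proof of the lower bound in Theorem 3 for parallel calls.* All calls are $\mathcal G_d$-measurable. Propositions 7, 8 and 11 give $0.6\le0.01+4k/D$. Hence $k=\Omega(D)=\Omega(\log n/\log K)$. ∎

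## 8 Related Work

The comparison of nested windows goes back to Lepski (1990), and the computation of a discrepancy by flipping labels to Ben-David et al. (2010). We take both from Mazzetto and Upfal (2023). Han, Huang and Wang (2024) use adaptive windows to choose among trained models, and our selection rule follows that idea. Brock and Nagler (2026) study the statistical error of weighted ERM under drift.

The closest work on computation is that of Baby et al. (2025). Their single optimization minimizes a soft-thresholded wavelet estimate of the risk, which is nonlinear in the losses. It falls outside Assumption 1, so it does not conflict with our results. For $\nu\le\sqrt T$, Theorem 2 shows that obtaining their guarantee from weighted ERM takes $\Omega(\log\log T)$ calls.

The schedule in our stream algorithm is a subsampled form of the geometric intervals used for adaptive regret (Hazan and Seshadhri, 2009; Daniely, Gonen and Shalev-Shwartz, 2015). Lu and Hazan (2022) reduce the overhead of that technique in online convex optimization at some loss in regret, and prove limits for the technique itself. Theorem 1 concerns a different guarantee, the risk at each time, and applies to every oracle algorithm. Oracle lower bounds for adversarial online learning appear in Hazan and Koren (2016) and Attias, Hanneke and Ramaswami (2025, 2026).

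Planting a solution among random candidates is a standard device in query complexity. The grouping argument in Proposition 8 follows Montgomery-Smith (1990). Step 2 of Algorithm 1 is a variant of noisy binary search (Feige, Raghavan, Peleg and Upfal, 1994).

## 9 Conclusion, Limitations and Future Directions

Adapting to an unknown drift is almost free statistically, but on a stream it requires a logarithmic factor more training in the worst case. For one prediction, we determined the optimal number of ERM calls up to constants and showed that flipped labels can reduce it exponentially.

Our lower bounds concern oracle access to a worst-case class. They do not exclude faster methods that exploit a particular class, such as merging sufficient statistics in linear regression. The proof of Theorem 1 needs $\nu\gtrsim\log T$, because a smaller random class could be enumerated over the course of the stream. We leave open the case of constant VC dimension, and the optimal cost when only the cumulative excess risk must be competitive.

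## Appendix A: Deferred Proofs

*Proof of Proposition 4.* The first inequality follows from (1) and $\Delta_t(r_i)\le2^{-i^*}\le2^{-i}$.

The weight vector of $G_j$ has squared norm $3/\nu$ and sums to zero. For $j'>j$, the weight vector of $G_{j'}$ is constant on its support, so the two are orthogonal. By (1), the signed sum is within $C_0\sqrt{3|S|}$ of its expectation. The expectation has norm at most $\sum_{j\le i^*}2^j\cdot2\cdot2^{-i^*}\le4$. ∎

*Proof of Proposition 5.* If $j\le i^*$, the error is at most $C_12^{q-i^*}$. Otherwise $\mathbb P_j-\mathbb P_{i^*}=\sum_{i^*<i\le j}2^{-i}G_i$ has norm at most $\lambda2^{-i^*}$, so the error is at most $(C_1+\lambda)2^{-i^*}$. Now apply (2). Restricting to a subfamily preserves the bounds of Proposition 4. ∎

*Proof of Proposition 6.* Let $b^*$ be the first stage that contains a scale $i$ with $\|G_i\|_{\mathcal F}>C_12^q$. If there is none, the claim is immediate. Otherwise we must show that the algorithm ends with $U\le b^*$.

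For any signed measure $Q$, one of $\|Q\pm G_i\|_{\mathcal F}$ is at least $\|G_i\|_{\mathcal F}$. Hence a test at $b\ge b^*$ in the batch of $b^*$ fires with probability at least $31/32$, conditionally on the past. Except with probability $1/32$, step 1 stops in this batch or earlier. If it stops earlier, then $U<b^*$ already.

Suppose it stops in the batch of $b^*$. While $U>b^*$, define
$$x=\lfloor\log_2(U-b^*)\rfloor,\qquad\Psi=3x+|x-\log_2s|.$$
Set $\Psi=-1$ once $U\le b^*$. Note that $\Psi$ is increasing in $x$. Consider one iteration.

- If $\log_2s>x$, then a firing gives $U<b^*$, and otherwise $s$ halves. In both cases $\Psi$ falls by at least 1.
- If $\log_2s<x$ and the test fires, then $s$ doubles and $x$ does not increase. So $\Psi$ falls by at least 1.
- If $\log_2s=x$ and the test fires, then either $U=b^*$, or $x$ falls by at least 1 while $s$ doubles. Again $\Psi$ falls by at least 1.

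In the last two cases the test fails to fire with probability at most $1/32$, and then $\Psi$ rises by at most 1. The expected decrease is therefore at least $1/2$ per iteration.

Initially $\Psi\le4\log_2z$, so the expected time until $U\le b^*$ is at most $2(4\log_2z+1)$. By Markov's inequality, step 2 fails with probability at most $1/20$. Finally, $1/32+1/20<0.1$. ∎

*Proof of Proposition 7.* Let $h'$ be the output at time $t^*$ when the learner is run on the same sample with the target removed from the class. If the target is never returned in the true run, then $\hat h=h'$.

Given the scenario, the sample, the coins and the other functions, the values of $g^*$ outside the sample are independent uniform signs. By Hoeffding's inequality, $\langle h',g^*\rangle\le M/4$ with probability tending to 1 as $M\to\infty$. In that case the excess risk of $h'$ is
$$\frac{\mu_{t^*}}2\left(1-\frac{\langle h',g^*\rangle}M\right)\ge\frac32K\sqrt{\nu/r}>K\Phi_{t^*},$$
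because there is no drift on the $r$ steps ending at $t^*$. The learner succeeds with probability at least $2/3$, so the target is returned with probability at least $2/3-o(1)$. ∎

*Proof of Proposition 8.* We first show that, for fixed $w$ and uniformly random $h$,
$$\Pr\big(\langle w,h\rangle\ge\theta(w)\big)\ge2^{-6p}.\tag{5}$$
If $\tau=0$, then $w$ has fewer than $p$ nonzero entries, and it suffices that $h$ matches their signs.

Suppose $\tau>0$. Start $p$ groups, each with one of the $p$ points of largest $|w|$. These points include the support of $u$. Add each remaining point in turn to the group whose mass $\sum v(x)^2$ is smallest. All masses are at least $\tau^2$ and differ by at most $\tau^2$, so each ends at least $\|v\|^2/(2p)$.

A Rademacher sum of variance $\sigma^2$ has fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\sigma/\sqrt2$ with probability at least $1/24$. Apply this to $\sum v(x)h(x)$ over one group. Conditioning on $h$ matching the sign of $w$ at the group's first point can only increase this probability.

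Hence, with probability at least $48^{-p}$, all first points match and every group contributes at least $\|v\|/(2\sqrt p)$. This proves (5).

Now fix the scenario, the sample and the coins. Let $k\le 2^p$ be the call budget. Each call is determined by the previous answers, and there are at most $2^{\nu k}$ sequences of fewer than $k$ indices of $\mathcal H$. Fix one sequence and condition on its functions. This fixes the next call $w$, if there is one, and leaves at least $2^{8p-1}$ independent uniform background functions.

By (5), all of them score below $\theta(w)$ with probability at most $\exp(-2^{2p-1})$. Since $\nu k\le11p2^p$, a union bound over the sequences gives failure probability at most $0.01$. Otherwise every call has a background function of score at least $\theta(w)$, and that function wins ties. ∎

*Proof of Proposition 10.* **(a)** Write $\kappa=\kappa_I$ and $n_a=|\Lambda_a\cap I|$. By (3), exposure implies
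$$\sum_{x\in I}|v(x)|>\frac{\sqrt p}{4\beta_i}\|v\|=17\sqrt\kappa\,\|v\|.$$
The layers with $2^a>\tau$ contain fewer than $p$ points in total. They contribute at most $\sqrt p\,\|v\|\le\sqrt\kappa\,\|v\|$ to the left side.

On the other layers, $2^a\le|v(x)|<2^{a+1}$, so over these layers $\sum_a4^a|\Lambda_a|\le\|v\|^2$. Those among them with $n_a\le2\kappa$ contribute at most
$$\sum_{a\in\mathbb Z}2^{a+1}\min\{2\kappa,\ 4^{-a}\|v\|^2\}\le8\sqrt{2\kappa}\,\|v\|\le12\sqrt\kappa\,\|v\|,$$
as one sees by splitting the sum at $2^a=\|v\|/\sqrt{2\kappa}$.

The remaining layers therefore satisfy $\sum_a2^an_a>2\sqrt\kappa\,\|v\|$. By Cauchy–Schwarz, they satisfy $\sum_an_a^2/|\Lambda_a|>4\kappa$. On these layers $n_a-\kappa\ge n_a/2$, so $\sum_a(n_a-\kappa)_+^2/|\Lambda_a|>\kappa$. Capping each term at $\kappa$ leaves a sum of at least $\kappa$.

**(b)** Changing one weight removes a point from at most one layer and adds it to at most one. It suffices to bound by 6 the total change caused by adding a point to a layer $\Lambda$ of size $s-1$.

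Fix a scale and its value $\kappa$. If $\kappa\ge s$, the terms of this layer are zero both before and after. Otherwise $s\ge2$, and we make the change in two steps.

First change the denominator from $s-1$ to $s$. Each term loses at most a $1/s$ fraction of its value. A minimum is at most the geometric mean, so the term of $I$ was at most $|\Lambda\cap I|\sqrt{\kappa/(s-1)}$. The intervals of one scale are disjoint, so the total change is at most $\sqrt{\kappa/s}$.

Then change the numerator. This affects at most one interval of the scale. The map $y\mapsto\min\{y_+^2/s,\kappa\}$ is $2\sqrt{\kappa/s}$-Lipschitz, so the change is at most $2\sqrt{\kappa/s}$.

Each scale with $\kappa<s$ thus contributes at most $3\sqrt{\kappa/s}$. Since $\sqrt\kappa$ doubles from one scale to the next, the sum is at most 6. ∎

*Proof of Proposition 11.* Measurability follows from the definitions. If $v=0$, the event is empty, so assume $v\ne0$. Define
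$$e_j=R_j^{-1/2}\sum_{t\in I_j}Y_t\mathbf 1_{X_t},\qquad\Gamma=2A_\ell\sqrt\nu\,\|v\|.$$
A decoy $g_j$ of level $l$ has mean $A_l\sqrt\nu\,e_j$, and $\|e_j\|\le1$. The target has mean $A\sqrt\nu\,(e_J+e')$, where $\|e'\|=A^{-2}$ and $\|e_J+e'\|=1$.

Call a leaf $j$ *active* if $\langle v,e_j\rangle>\|v\|/(20A_\ell)$. The set of active leaves is $\mathcal G_{\ell'}$-measurable. Since $4\sqrt{\nu/p}<14$ and $A$ is large, (3) shows that an exposed function of level $\ell$ has an active index.

*Step 1: a necessary condition for the event.* Condition on $\mathcal G_{\ell'}$ and $J$. By (4), except with probability $2De^{-p/32}\le1/D$, all special functions of level at most $\ell'$ satisfy
$$|\langle v,g-\bar g\rangle|\le\tfrac14\sqrt p\,\|v\|\le\Gamma/2.$$
When this holds, we have three facts.

- An inactive function of level $\ell$ scores at most $\theta(w)$.
- Every function of level $\ell$ has $\langle v,g\rangle\le\Gamma$.
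- Every active decoy with level in $(\ell,\ell']$ has $\langle v,\bar g\rangle\ge A_\ell\Gamma/40\ge4\Gamma$, and hence $\langle v,g\rangle\ge3\Gamma$.

Define the *deficit* $\delta(g)=\|u\|_1-\langle u,g\rangle\ge0$, so that the score of $g$ is $\|u\|_1-\delta(g)+\langle v,g\rangle$. By these facts, $E(w,\ell)$ requires both of the following.

(i) Some active function of level $\ell$ has deficit at most $\Gamma$.

(ii) Every active decoy with level in $(\ell,\ell']$ has deficit greater than $2\Gamma$.

*Step 2: all deficits have comparable laws.* The deficit of $g$ is $\delta(S)=2\sum_{x\in S}|u(x)|$, where $S$ is the set of points in the support of $u$ at which $g$ disagrees with the sign of $u$. Let $\beta=A^{-D}$. The set $S$ contains each point independently, with a probability in $[\frac{1-\beta}2,\frac{1+\beta}2]$.

Let $S_\rho$ contain each point independently with probability $\rho$, and set
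$$\pi=\Pr\big(\delta(S_{(1-\beta)/2})\le\Gamma\big),\qquad\pi'=\Pr\big(\delta(S_{2\beta})\le\Gamma\big).$$
These numbers do not depend on $J$. The union of independent sets $S_{(1-\beta)/2}$ and $S_{2\beta}$ has inclusion probability at least $\frac{1+\beta}2$. Since $\delta$ is monotone and subadditive, every special function of level at most $\ell'$ satisfies
$$\Pr(\delta(g)\le\Gamma)\le\pi,\qquad\Pr(\delta(g)\le2\Gamma)\ge\pi\pi'.$$

The union of $2D$ independent copies of $S_{2\beta}$ has inclusion probability at most $4D\beta\le\frac{1-\beta}2$. Its deficit is at most $\Gamma$ only if this is true of each copy. Hence $\pi\le(\pi')^{2D}$.

If $\pi'<1/2$, then $\pi\le D^{-2}$, so (i) has probability at most $1/D$. The probability of $E(w,\ell)$ is then at most $2/D$, which proves the claim. We may therefore assume $\pi'\ge1/2$.

*Step 3: averaging over the position of the target.* Given $\mathcal G_{\ell'}$, the ancestor $a$ of $J$ at height $\ell$ is uniform among $32^{\ell'-\ell}$ nodes. Order these nodes from left to right. Let $s_a$ be the number of active leaves below $a$, and let $t_a=\sum_{b>a}s_b$.

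All functions of level $\ell$ have their index below $a$. The $t_a$ active leaves to its right carry decoys with level in $(\ell,\ell']$. By independence, (i) and (ii) both hold with probability at most
$$\min\{1,s_a\pi\}\,e^{-\pi t_a/2}\le3\left(e^{-\pi t_a/2}-e^{-\pi(t_a+s_a)/2}\right),$$
where we used $\min\{1,y\}\le3(1-e^{-y/2})$. The right side telescopes over $a$ to at most 3. Therefore
$$\Pr\big(E(w,\ell)\mid\mathcal G_{\ell'}\big)\le3\cdot32^{\ell-\ell'}+1/D\le4\cdot32^{\ell-\ell'}.\qquad∎$$
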